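# Computing Upper Probabilities under Epistemic Irrelevance of Events: Compact Programs, Approximation and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies upper probabilities on a finite space, given probabilistic assessments and judgements of epistemic irrelevance among events. The multilinear program of de Campos and Cozman needs positive lower probabilities and can have exponential size; it is replaced by one of polynomial size that needs no positivity. When the atomic events are listed and each judgement may be violated by $\varepsilon$, linear programming suffices, in time polynomial in the input and in $1/\varepsilon$. Exact inference is NP-complete for every fixed number of judgements, even one. For an unbounded number it is $\mathrm{NP}^{\mathrm{PosSLP}}$-hard and lies in $\exists\mathbb R$. Walley's iterative algorithm is shown to converge, and its worst-case number of iterations for a fixed accuracy is doubly exponential.

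*Key words:* Credal sets, epistemic irrelevance, full conditional probabilities, multilinear programming, computational complexity

## 1 Introduction

An event $A$ is epistemically irrelevant to an event $B$ when learning whether $A$ occurred leaves the lower and upper probabilities of $B$ as they were [19]. Such a judgement equates bounds without saying what they are, and each bound depends on all the other assessments and judgements. De Campos and Cozman [6, Theorem 6] showed that the resulting upper probabilities are optima of multilinear programs. Their theorem excludes conditioning events of lower probability zero, and their programs can be exponentially large. They left open the complexity of inference, and also whether an iterative algorithm of Walley comes with convergence guarantees. How much nonlinear optimization does the problem really need?

We strengthen their theorem in two ways. First, we give a multilinear program of polynomial size that is valid without positivity (Theorem 4). Second, if the atomic events are listed and each of the $r$ judgements need only hold within $\varepsilon$, we replace global optimization by $O(r^2/\varepsilon)$ consistency tests, each decided by linear programming (Theorem 6).

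We then prove lower bounds, which hold even with positivity and listed atomic events. Exact inference is NP-complete for each fixed $r\ge1$, and the dependence on $1/\varepsilon$ cannot be made polylogarithmic unless P = NP (Corollary 5 and Theorem 10). When $r$ is unrestricted, every algebraic number in $[0,1]$ occurs as an upper probability, and inference is $\mathrm{NP}^{\mathrm{PosSLP}}$-hard (Corollary 12). In this last case our upper bound is $\exists\mathbb R$, and we do not close the gap.

Section 2 fixes definitions and reviews earlier work. Sections 3 and 4 develop the two methods, Section 5 contains the lower bounds, and Section 6 collects what remains open. Appendix A settles the convergence of Walley's algorithm.

## 2 Credal sets and judgements of irrelevance

Let $\Omega$ be a finite set of $N$ atoms. The input is *listed* when $\Omega$ is enumerated and events are given as subsets. It is *propositional* when $\Omega$ is the set of truth assignments to some Boolean variables and events are given as formulas. We write $L$ for the length of the input.

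To condition on events of probability zero we use *full conditional probabilities* [4]. Such a $P$ assigns to each nonempty event $G$ a probability measure $P(\cdot|G)$ with $P(G|G)=1$, in such a way that
$$P(F\cap G|H)=P(F|G)\,P(G|H)\qquad\text{whenever }\emptyset\ne G\subseteq H.$$
Viewed as vectors with coordinates $P(F|G)$, full conditional probabilities form a compact set. A *credal set* is a nonempty set of them. Its lower and upper probabilities $\underline P$ and $\overline P$ are infima and suprema over its members.

An *instance* consists of $s$ assessments $P(F_i|G_i)\ge\alpha_i$ with rational $\alpha_i$, of $r\ge1$ judgements $EIR(A_j,B_j|C_j)$, and of a query $(D,E)$. Its *conditioning events* are $G_i$, $A_j\cap C_j$, $A_j^c\cap C_j$, $C_j$ and $E$; they are assumed nonempty. A judgement of epistemic *independence* is the pair $EIR(A,B|C)$, $EIR(B,A|C)$.

**Definition 1** *For $\varepsilon\ge0$, an $\varepsilon$-model is a credal set whose members satisfy the assessments and in which, for each $j$, the numbers*
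$$\underline P(B_j|A_j\cap C_j),\qquad \underline P(B_j|A_j^c\cap C_j),\qquad \underline P(B_j|C_j)$$
*differ pairwise by at most $\varepsilon$, as do the three corresponding upper probabilities. A model is a $0$-model. We denote by $v(\varepsilon)$ the supremum of $\overline P(D|E)$ over all $\varepsilon$-models, with $v(\varepsilon)=-\infty$ if there is none.*

A union of models is a model. So if models exist there is a largest one, the *natural extension*, and $v(0)$ is its upper probability of $D$ given $E$. *Exact inference* is the problem of deciding whether $v(0)\ge\gamma$ for a given rational $\gamma\in[0,1]$.

Call an instance *positive* if every probability measure $p$ with $p(F_i\cap G_i)\ge\alpha_i\,p(G_i)$ for all $i$ gives positive mass to every conditioning event. In that case Bayes rule recovers all relevant conditional probabilities from $p=P(\cdot|\Omega)$, so we may work with ordinary measures. This is the setting of [6], where $v(0)$ is expressed by a multilinear program in $(6r+1)N+2r$ variables.

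We know of no later improvement of that result for arbitrary judgements among events. Vicig [18] studies such judgements from the standpoint of coherence. Later algorithms and complexity results concern credal networks [5,7,12], and De Bock [5] removes the positivity assumption for networks under epistemic irrelevance. In those networks each judgement copies a credal set that is part of the input, so the constraints are linear. For a single measure under polynomial constraints, satisfiability is complete for $\exists\mathbb R$ [14], the class of problems reducible to the existential theory of the reals.

A list of inequalities $P(F_i|G_i)\ge\alpha_i$ is *consistent* if some full conditional probability satisfies it. The next lemma is a variant of the known layered consistency tests [2,4,20], arranged so that all constraints are non-strict and all variables are bounded. The bound on supports is the usual one in probabilistic logic [9].

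**Lemma 2** *Take $m$ inequalities $P(F_i|G_i)\ge\alpha_i$, with $\alpha_i$ real and $G_i\neq\emptyset$, and put $g_i(p)=p(F_i\cap G_i)-\alpha_i\,p(G_i)$. The following are equivalent.*

*(a) The list is consistent.*

*(b) For every nonempty set $I$ of indices, some probability measure $p$ has $\sum_{i\in I}p(G_i)\ge1$ and $g_i(p)\ge0$ for all $i\in I$.*

*(c) There are an ordering $i_1,\dots,i_m$ of the indices and probability measures $p_1,\dots,p_m$ such that*
$$p_a(G_{i_a})\ge 1/m,\qquad g_{i_b}(p_a)\ge0\qquad(1\le a\le b\le m).\tag{1}$$

*In (c), each $p_a$ can be taken to be a vertex of the polytope defined by its constraints, and its support then has at most $m+2$ atoms.*

**PROOF.** Given (a), take $p=P(\cdot\,|\bigcup_{i\in I}G_i)$. For $i\in I$ we have $g_i(p)=p(G_i)(P(F_i|G_i)-\alpha_i)\ge0$, and (b) follows.

Given (b), obtain $p_a$ by applying it to the set of indices not yet ordered, and let $i_a$ be the index in that set with the largest $p_a(G_i)$. This gives (c).

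Given (c), let $p_{m+1}$ be uniform. Let $a(G)$ be the least $a$ with $p_a(G)>0$, and put $P(\cdot|G)=p_{a(G)}(\cdot|G)$. For $G\subseteq H$, the product rule is Bayes rule if $a(H)=a(G)$, and it reads $0=0$ if $a(H)<a(G)$. So $P$ is a full conditional probability. Since $a(G_{i_b})\le b$, it satisfies the list by (1).

Finally, apart from nonnegativity, $p_a$ is subject to at most $m+2$ constraints. This bounds the support of a vertex. $\square$

## 3 Epistemic irrelevance for events: a compact program

An upper probability of $B_j$ is one minus a lower probability of $B_j^c$. The judgements therefore give $2r$ triples of conditional probabilities whose infima must agree, one triple for each $B_j$ and one for each $B_j^c$. Write the $\ell$th triple as
$$h_{\ell,c}(P)=P(H_\ell|C_{\ell,c}),\qquad c=1,2,3.$$

As in [6], we treat the common bounds as unknowns and ask for a witness that attains each of them. For $\theta\in[0,1]^{2r}$, let $S(\theta)$ be the list formed by the assessments and the $6r$ inequalities $h_{\ell,c}(P)\ge\theta_\ell$. Let $K(\theta)$ be the set of full conditional probabilities satisfying $S(\theta)$. This set is compact, and it shrinks as $\theta$ increases. Say that $\theta$ is *$\varepsilon$-supported* if, for each $(\ell,c)$, some $P\in K(\theta)$ has $h_{\ell,c}(P)\le\theta_\ell+\varepsilon$.

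**Lemma 3** *If $\theta$ is $\varepsilon$-supported then $K(\theta)$ is an $\varepsilon$-model, and every $\varepsilon$-model lies in such a set. The triples $(\varepsilon,\theta,P)$ with $\varepsilon\in[0,1]$, $\theta$ $\varepsilon$-supported and $P\in K(\theta)$ form a compact set. Consequently $v(\varepsilon)$ is attained when finite, and $v(\varepsilon)\downarrow v(0)$ as $\varepsilon\downarrow0$.*

**PROOF.** If $\theta$ is $\varepsilon$-supported, then $K(\theta)$ is nonempty and the three minima of the $\ell$th triple lie in $[\theta_\ell,\theta_\ell+\varepsilon]$. Conversely, given an $\varepsilon$-model $K$, put $\theta_\ell=\min_c\inf_Kh_{\ell,c}$. Then $K\subseteq K(\theta)$, and $\min_{K(\theta)}h_{\ell,c}\le\inf_Kh_{\ell,c}\le\theta_\ell+\varepsilon$.

If the $6r$ witnesses are appended to the triples, we get a closed subset of a compact space, so its projection is compact. The function $v$ is nondecreasing. If $v(\varepsilon)\ge\gamma$ for all $\varepsilon>0$, a limit point of maximizing triples shows that $v(0)\ge\gamma$. $\square$

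Thus $v(\varepsilon)\ge\gamma$ exactly when some $\theta$ makes all of the following $6r+1$ lists consistent:
$$S(\theta)\ \text{with}\ P(D|E)\ge\gamma;\qquad S(\theta)\ \text{with}\ P(H_\ell^c|C_{\ell,c})\ge1-\theta_\ell-\varepsilon,\ \text{for each }(\ell,c).\tag{2}$$
Each list has $m=s+6r+1$ inequalities.

We turn this into a program $\mathcal M(\varepsilon)$ that maximizes $\gamma$, with all variables in $[0,1]$. Besides $\gamma$ and $\theta$, each list in (2) receives measures $p_1,\dots,p_m$ and a permutation matrix $(z_{a,i})$. Condition (1) becomes
$$\sum_iz_{a,i}\,p_a(G_i)\ge1/m,\qquad\sum_iz_{b,i}\,g_i(p_a)\ge0\qquad(a\le b),$$
where $G_i$ and $g_i$ refer to that list. A variable $z$ is made binary by a companion $z'$ with $z+z'=1$ and $zz'=0$.

For listed input, $p_a$ is a vector of $N$ variables summing to one. For propositional input, $p_a$ is described by $m+2$ weights summing to one and $m+2$ truth assignments made of binary variables. For each assignment, every occurrence of a subformula receives its own variable, governed by $x_{\neg\varphi}=1-x_\varphi$ and $x_{\varphi\wedge\psi}=x_\varphi x_\psi$. The probability of a formula is the weighted sum of its truth values.

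In the worst case a monomial multiplies an entry $z_{b,i}$, a weight, a truth value and one of $\gamma,\theta_\ell,\varepsilon$. Lemmas 2 and 3 now give:

**Theorem 4** *For every instance, listed or propositional, positive or not, and every $\varepsilon\in[0,1]$, the optimum of $\mathcal M(\varepsilon)$ is $v(\varepsilon)$. The program is built in time polynomial in $L$. It is multilinear of degree at most four, even if $\varepsilon$ is counted as a variable.*

**Corollary 5** *Exact inference is in $\exists\mathbb R$. For each fixed $r$ it is in NP.*

**PROOF.** The first claim follows from Theorem 4.

For the second, put $\varepsilon=0$ and guess the ordering of each list in (2). For each vertex $p_a$, guess its support. Guess also a square subsystem of its constraints that, read as equations on this support, has $p_a$ as its only solution. The entries of the subsystem are affine in $\theta$. By Cramer's rule, the coordinates of $p_a$ are quotients of polynomials in $\theta$ of degree at most $m+2$, with a common denominator $d_a(\theta)$. For fixed $r$, these polynomials are found in polynomial time by interpolation.

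Require $\theta\in[0,1]^{2r}$ and $d_a(\theta)\ne0$. Impose (1), nonnegativity and normalization, each multiplied by $d_a(\theta)^2$. Some guess gives a solvable system exactly when $v(0)\ge\gamma$. The system has only $2r$ variables. With a fixed number of variables, real solvability is decided in time polynomial in the number, degrees and bit lengths of the polynomials [16]. $\square$

## 4 Epistemic irrelevance for events: linear programming with a tolerance

Numerical global optimizers enforce constraints only up to a tolerance, and they may still take exponential time. Once a tolerance on the judgements is accepted, branching is unnecessary, because a bound that cannot be attained can safely be raised. Figure 1 applies this observation. Its counting argument is familiar from bound propagation in constraint programming [3].

> TIGHTEN($\varepsilon$), where $1/\varepsilon$ is a positive integer.
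>
> 1. Set $\theta=0$.
> 2. For each $(\ell,c)$, test whether some $P\in K(\theta)$ has $h_{\ell,c}(P)\le\theta_\ell+\varepsilon$. If all tests succeed, go to step 4.
> 3. Pick an $(\ell,c)$ whose test failed. If $\theta_\ell+\varepsilon\ge1$, report that there is no model and stop. Otherwise add $\varepsilon$ to $\theta_\ell$ and go to step 2.
> 4. Return $\theta$ and the largest $\gamma\in\{0,\varepsilon,\dots,1\}$ such that some $P\in K(\theta)$ has $P(D|E)\ge\gamma$.

Fig. 1. The procedure TIGHTEN.

**Theorem 6** *On a listed instance, TIGHTEN makes $O(r^2/\varepsilon)$ tests and runs in time polynomial in $L$ and $1/\varepsilon$. Each test takes at most $s+6r+1$ linear programs, and only one if the instance is positive. A report that there is no model is correct. Otherwise $K(\theta)$ is an $\varepsilon$-model that contains every model, and*
$$v(0)-\varepsilon<\gamma\le v(\varepsilon).\tag{3}$$

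**PROOF.** Let $\theta'$ be any $0$-supported vector. We claim that $\theta\le\theta'$ throughout. This holds at the start. Suppose it holds when the test $(\ell,c)$ fails. Some $P\in K(\theta')\subseteq K(\theta)$ has $h_{\ell,c}(P)=\theta'_\ell$, so the failure implies $\theta_\ell+\varepsilon<\theta'_\ell\le1$. Step 3 therefore does not stop, and it preserves the claim. By Lemma 3, a negative report is correct and every model lies in $K(\theta)$.

At step 4 the vector $\theta$ is $\varepsilon$-supported, so $K(\theta)$ is an $\varepsilon$-model. Its upper probability of $D$ given $E$ lies between $v(0)$ and $v(\varepsilon)$. Rounding it down to a multiple of $\varepsilon$ gives (3).

There are at most $2r/\varepsilon$ increments. Each visit to step 2 makes $6r$ tests, and step 4 makes at most $1+1/\varepsilon$. Each test asks whether a list in (2) is consistent. The greedy construction in the proof of Lemma 2 decides this with at most $m$ linear programs: all of them are feasible if the list is consistent, and their solutions give (c) if all are feasible. For a positive instance it is enough to test whether some measure has $g_i(p)\ge0$ for all $i$. All coefficients have bit length $O(L+\log(1/\varepsilon))$. $\square$

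Steps 1–3 do not involve the query, so one vector $\theta$ serves all queries. The tolerance controls the violation of the judgements. It does not bound $v(\varepsilon)-v(0)$, and the next section shows that approximating $v(0)$ itself is NP-hard.

## 5 Hardness of exact inference

All our reductions pass through one intermediate problem.

**Definition 7** *A ratio system consists of a polytope $\Pi\subseteq[0,1]^q$ given by rational inequalities, a function $f$, and $r$ pairs $(a/b,\;a'/b')$. Here $f,a,b,a',b'$ are rational affine functions that satisfy, on $\Pi$,*
$$0\le f\le1,\qquad0\le a\le b,\qquad0\le a'\le b',\qquad b,b'\ge1.\tag{4}$$
*The three ratios of a pair are $a/b$, $a'/b'$ and the mediant $(a+a')/(b+b')$. An $\eta$-solution is a nonempty compact $K\subseteq\Pi$ on which, for each pair, the minima of the three ratios differ pairwise by at most $\eta$, as do their maxima. A point of $\Pi$ is exact if $a/b=a'/b'$ there for every pair.*

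An exact point is by itself a $0$-solution. In each construction below, the inequalities (4) are included among those that define $\Pi$.

**Lemma 8** *From a ratio system one can build in polynomial time a positive listed instance with $r$ judgements, with the following properties. The measures satisfying its assessments correspond homeomorphically to the points of $\Pi$, and $P(D|E)=f$. The three conditional probabilities of $B_j$ are $(1+\rho)/3$, where $\rho$ runs over the three ratios of the $j$th pair. Hence $v(\varepsilon)$ is the largest value of $f$ on a $3\varepsilon$-solution.*

**PROOF.** Take a reference atom $o$, one atom for each coordinate, two atoms for the query and four for each pair. We want the masses of the atoms other than $o$ to be $P(o)$ times
$$x_1,\dots,x_q;\qquad f,\ 1-f;\qquad a+b,\ \ 2b-a,\ \ a'+b',\ \ 2b'-a',$$
evaluated at some $x\in\Pi$. After multiplying the inequalities of $\Pi$ (including $0\le x_i\le1$) by $P(o)$, these requirements become homogeneous linear inequalities on the masses. They bound every mass by a constant times $P(o)$.

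Let $E$ consist of the two query atoms and $D$ of the first one. Let $C_j$ consist of the four atoms of pair $j$, let $A_j$ consist of the first two, and let $B_j$ consist of the first and third. The stated conditional probabilities follow.

It remains to express a homogeneous inequality by assessments. Using $P(\omega)=P(\{o,\omega\})-P(o)$, write it as $\sum_T\lambda_TP(T)\ge0$, where each event $T$ contains $o$ and $\lambda_T\ne0$. Empty sums are discarded. For each term add a new atom $\omega_T$, with two assessments that together say
$$P(\omega_T\,|\,T\cup\{\omega_T\})=\frac{|\lambda_T|}{1+|\lambda_T|}.$$
With denominators cleared, they mean $P(\omega_T)=|\lambda_T|P(T)$. Let $U^+$ and $U^-$ collect the new atoms with positive and negative coefficients, and assess $P(U^+|U^+\cup U^-)\ge1/2$. With its denominator cleared, this is the required inequality.

Every mass is still at most a constant times $P(o)$, so $P(o)>0$. Normalization then determines $P(o)$ as a continuous function of $x$. Every conditioning event has mass at least a positive constant times $P(o)$, so the instance is positive. The last claim follows because compact $\varepsilon$-models suffice, by Lemma 3. $\square$

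The instance stays positive if we add the reverse judgements $EIR(B_j,A_j|C_j)$. This can only remove $\varepsilon$-models. An exact point remains a model, since it makes $A_j$ and $B_j$ stochastically independent given $C_j$. The proofs in this section obtain lower bounds on $v$ from exact points only. Theorems 10 and 11 and Corollary 12 therefore also hold with judgements of epistemic independence.

**Example 9** *The guarantee of Theorem 6 does not carry over to stochastic independence unless P = NP. Given a 3-CNF formula, take variables $x_i\in[0,1]$, give literals the values $x_i$ or $1-x_i$, and require the literals of each clause to sum to at least one. Use the pairs $(x_i/1,\;2x_i/(1+x_i))$. A satisfying assignment is an exact point. Conversely, suppose a single measure has $|P(B_i|A_i\cap C_i)-P(B_i|A_i^c\cap C_i)|\le1/100$ for all $i$. Then $x_i(1-x_i)\le0.06$, so each $x_i$ is within $0.12$ of $0$ or $1$, and rounding satisfies the formula. Stochastic independence is thus NP-hard at a constant tolerance.*

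With an exponentially small tolerance, one epistemic judgement is already hard. The proof adapts Matsui's construction [11] of a polytope on which one linear function dominates the square of another.

**Theorem 10** *From a 3-CNF formula with $n-1$ variables one can build in polynomial time a positive listed instance that has one judgement and admits a model. If the formula is satisfiable, then $v(0)=1$. Otherwise $v(0)=0$ and $v(81^{-n}/200)<1/3$.*

**PROOF.** Let $x_2,\dots,x_n$ stand for the variables of the formula. Add $x_1$, and add $w_{ij}$ for $1\le i<j\le n$. All variables lie in $[0,1]$. Impose $x_j\ge x_1$ and $w_{ij}\ge x_i+x_j-1$. For each clause, require that $x_1$ and the literals sum to at least one. Put
$$t=\sum_i9^{-i}x_i,\qquad y=\sum_i81^{-i}x_i+2\sum_{i<j}9^{-i-j}w_{ij},$$
so that $0\le t\le1/8$ and $0\le y\le1/64$. Take $f=1-x_1$ and the single pair $(t/1,\;(t+y)/(1+t))$. Its mediant is
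$$t+\frac{y-t^2}{2+t}.\tag{5}$$

A binary point with $w_{ij}=x_ix_j$ has $y=t^2$, so it is exact if it lies in $\Pi$. The point with all coordinates equal to one thus gives a model. A satisfying assignment, with $x_1=0$, gives $v(0)=1$.

Put $\delta_i=\min(x_i,1-x_i)$. We have $x_i(1-x_i)\ge\delta_i/2$ and
$$x_ix_j-w_{ij}\le\min\{x_ix_j,\,(1-x_i)(1-x_j)\}\le\delta_i.$$
Since $\sum_{j>i}9^{-i-j}\le81^{-i}/8$, it follows that on $\Pi$
$$y-t^2=\sum_i81^{-i}x_i(1-x_i)-2\sum_{i<j}9^{-i-j}(x_ix_j-w_{ij})\ \ge\ \frac14\sum_i81^{-i}\delta_i.\tag{6}$$

Now suppose the formula is unsatisfiable. Let $0\le\varepsilon\le81^{-n}/200$, let $K$ be a $3\varepsilon$-solution, and let $\tau=\min_Kt$. At some point of $K$ the mediant is at most $\tau+3\varepsilon$. By (5) and (6), this point has $t\le\tau+3\varepsilon$ and $y-t^2\le7\varepsilon$. Hence, for all $i$,
$$\delta_i\le\delta:=28\cdot81^n\varepsilon\le0.14.$$

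Each clause constraint has a term of value at least $1/4$, and that term must be within $\delta$ of one. If $x_1\le\delta$, rounding would satisfy the formula. So $x_j\ge x_1\ge1-\delta$ for all $j$. With $\sigma=\sum_i9^{-i}$, this gives $\tau\ge\sigma-\delta/8-3\varepsilon$. Every point of $K$ therefore has
$$f=1-x_1\le9(\sigma-t)\le9\delta/8+27\varepsilon\le2\delta.$$
The last bound is below $1/3$, and it is zero when $\varepsilon=0$. $\square$

Together with Corollary 5, this shows that exact inference is NP-complete for every fixed $r\ge1$ (repeat the judgement if $r>1$). Unless P = NP, no polynomial algorithm approximates $v(0)$ with error below $1/2$, and none achieves (3) in time polynomial in $L$ and $\log(1/\varepsilon)$. Achieving (3) in time $L^{O(1)}(1/\varepsilon)^{o(1)}$ would solve 3-SAT in time $2^{o(n)}$, contradicting the exponential time hypothesis.

More judgements allow arithmetic. A *one-input circuit* is a sequence of functions $\varphi_0,\dots,\varphi_n$ from $[0,1]$ to $[0,1]$, with $\varphi_0(t)=t$. Each later function is given as a rational affine function of earlier ones, as the product of two earlier ones, or as the maximum of two earlier ones.

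A judgement can multiply a quantity by an extreme value of another, much as McCormick's inequalities do [13]. The difficulty is that different gates attain their extremes at different points of a credal set. We overcome it by mixing a large multiple of $t$ into each gate, which forces a common maximizer. Smale [17] uses a dominant common term in a similar way to embed arbitrary dynamics in competitive systems.

**Theorem 11** *Take a one-input circuit and finitely many non-strict rational linear inequalities. Let $Z$ be the set of $t\in[0,1]$ for which $(\varphi_0(t),\dots,\varphi_n(t))$ satisfies the inequalities. One can build in polynomial time a positive listed instance with $O(n)$ judgements and $v(0)=\max Z$, where $\max\emptyset=-\infty$.*

**PROOF.** We build a ratio system. Start with variables $x_0=t,x_1,\dots,x_n\in[0,1]$ subject to the given inequalities, with $f=t$, and with the trivial pair $(t/1,\,t/1)$.

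*Products.* For affine functions $z$ and $\lambda$ with values in $[0,1]$, let $[z,\lambda]$ denote a new variable $\pi\in[0,1]$, introduced together with the pairs
$$\left(\frac z1,\ \frac{z+\pi}{1+\lambda}\right),\qquad\left(\frac z1,\ \frac{2z-\pi}{2-\lambda}\right).$$
When $\pi=z\lambda$, all these ratios equal $z$. On a $0$-solution $K$, they are all at most $\zeta=\max_Kz$. This gives $\pi-z\lambda\le(\zeta-z)(1+\lambda)$ and $z\lambda-\pi\le(\zeta-z)(2-\lambda)$. Hence
$$\big|[z,\lambda]-z\lambda\big|\le2\,(\max\nolimits_Kz-z)\quad\text{on }K.\tag{7}$$

*Gates.* Let $\Lambda\ge14$ be an integer that bounds the sum of the absolute values of the coefficients in each affine gate. At gate $k$, put $\beta=\Lambda^{k-1}$. For $i<k$, put
$$z_i=\frac{\beta t+x_i}{\beta+1},\qquad R(i,\lambda)=(\beta+1)[z_i,\lambda]-\beta\,[t,\lambda].$$
If both bracketed variables equal the true products, then $R(i,\lambda)=x_i\lambda$. Gate $k$ contributes the following linear constraints.

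- If it is affine, impose the same affine relation on the $x_i$.
- If $\varphi_k=\varphi_i\varphi_j$, impose $x_k=R(i,x_j)$.
- If $\varphi_k=\max(\varphi_i,\varphi_j)$, add a variable $\lambda\in[0,1]$ and impose $x_k\ge x_i$, $x_k\ge x_j$ and $x_k=R(i,\lambda)+R(j,1-\lambda)$.

Each gate uses at most eight pairs, and all coefficients have polynomial bit length. Each $t\in Z$ extends to an exact point: use the true gate values and products, and let $\lambda\in\{0,1\}$ select the larger argument. So $v(0)\ge\max Z$.

*The converse.* Let $K$ be a $0$-solution, let $\tau=\max_Kt$, and let $\Delta=\tau-t$. We prove by induction that
$$|x_k-\varphi_k(\tau)|\le\Lambda^k\Delta\quad\text{on }K.\tag{8}$$
This is clear for $k=0$ and for affine gates. At any other gate $k$, put $z_i^*=(\beta\tau+\varphi_i(\tau))/(\beta+1)$ for $i<k$. By the induction hypothesis,
$$(\beta+1)(z_i^*-z_i)=\beta\Delta+\varphi_i(\tau)-x_i\in[0,\,2\beta\Delta].$$
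As $\Delta$ vanishes somewhere on $K$, we get $\max_Kz_i=z_i^*$. Applying (7) to $z_i$ and to $t$ gives $|R(i,\lambda)-x_i\lambda|\le4\beta\Delta+2\beta\Delta$, and so
$$|R(i,\lambda)-\varphi_i(\tau)\lambda|\le7\beta\Delta.$$
At a product gate this yields $|x_k-\varphi_k(\tau)|\le8\beta\Delta$. At a maximum gate we obtain $-\beta\Delta\le x_k-\varphi_k(\tau)\le14\beta\Delta$. This proves (8).

At a point with $\Delta=0$, all $x_k$ equal $\varphi_k(\tau)$. Hence $\tau\in Z$, and $v(0)\le\max Z$. $\square$

PosSLP [1] asks whether the integer computed from $1$ by a circuit with gates $+,-,\times$ is positive. It is not known to lie in NP. Below we encode many bits in one real input, as in hardness proofs for roots of univariate circuits [15].

**Corollary 12** *For positive listed instances that admit a model:*

*(i) the possible values of $v(0)$ are exactly the algebraic numbers in $[0,1]$, and degree $2^n$ occurs with $O(n)$ judgements;*

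*(ii) distinguishing $v(0)\ge2/3$ from $v(0)\le1/3$ is $\mathrm{NP}^{\mathrm{PosSLP}}$-hard.*

**PROOF.** (i) The optimum of $\mathcal M(0)$ is algebraic by quantifier elimination. Conversely, given an algebraic number in $[0,1]$, let the circuit compute powers of $t$. The equation given by its minimal polynomial is linear in these powers. Adding a rational isolating interval leaves only that number in $Z$. With $n$ squarings and the constraint $t^{2^n}=1/2$ we get $2^{-1/2^n}$, which has degree $2^n$ by Eisenstein's criterion.

(ii) Every language in $\mathrm{NP}^{\mathrm{PosSLP}}$ reduces to the following question: given integer arithmetic circuits $Q_1,\dots,Q_p$, is there a choice of input bits $\xi_2,\dots,\xi_k$ that makes them all nonnegative? Indeed, let the bits describe a computation, including its oracle queries and answers. One circuit checks, by arithmetized Boolean logic, that the computation is legal and accepting given those answers. For each query, a universal circuit uses the bits as selectors to compute the queried integer $V$. The answer bit $\xi$ is correct exactly when $(2\xi-1)(2V-1)\ge0$.

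Multiply every $Q_j$ by a further bit $\xi_1$. To extract the bits from $t$, put $t_0=t$ and
$$\xi_i=1+3\max(t_{i-1},\tfrac13)-3\max(t_{i-1},\tfrac23),\qquad t_i=3t_{i-1}-2\xi_i.$$
These functions take values in $[0,1]$. Impose $\xi_i^2=\xi_i$. Every bit string arises, from $t=\sum_i2\xi_i3^{-i}$. Moreover $\xi_1=0$ means $t\le1/3$, and $\xi_1=1$ means $t\ge2/3$.

To keep all values in $[0,1]$, represent each gate of $Q_j$ as $(y^+-y^-)/d$, with $y^\pm\in[0,1]$ and $d\in(0,1]$. Bits and the constant $1$ have $y^-=0$ and $d=1$. Negation swaps $y^+$ and $y^-$. Sums and products have $d=d_1d_2/2$ and, respectively,
$$y^\pm=(y_1^\pm d_2+y_2^\pm d_1)/2,\qquad y^\pm=(y_1^+y_2^\pm+y_1^-y_2^\mp)/2.$$
Impose $y^+\ge y^-$ at each output. Then $0\in Z$. If the answer to the question is yes, $Z$ meets $[2/3,1]$; otherwise $Z\subseteq[0,1/3]$. Apply Theorem 11. $\square$

## 6 Conclusion

Inference under epistemic irrelevance of events has a multilinear formulation of polynomial size, with no positivity assumption. For listed atoms and a tolerance on the judgements, linear programs suffice, and their number is polynomial in the input and the inverse tolerance. Exact inference is NP-hard already for one judgement, and with more judgements its values can have exponential algebraic degree.

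The classification is complete for each fixed number of judgements. For an unbounded number, we have only placed exact inference between $\mathrm{NP}^{\mathrm{PosSLP}}$ and $\exists\mathbb R$. The simulation in Theorem 11 relies on a single real input, and we do not know whether it extends to many. Judgements among general random variables are outside the scope of these results.

## A Convergence of Walley's iterative algorithm

Walley's algorithm is reported in [6, Appendix A]. Its convergence is asserted there without proof, and the existence of guarantees is listed as open in [6, Section 6]. In our notation, the algorithm computes
$$\theta^0=0,\qquad\theta^{k+1}_\ell=\max_c\ \min_{P\in K(\theta^k)}h_{\ell,c}(P),$$
and it stops if $K(\theta^k)$ is empty. Its $k$th estimate is $u_k=\max_{P\in K(\theta^k)}P(D|E)$, with $u_k=-\infty$ once an empty set has been reached. The slow instances below use repeated squaring, a standard source of tiny values in monotone polynomial systems [8].

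**Theorem 13**

*(i) For every instance, $v(0)\le u_k\le v(2r/k)$ for $k\ge1$, and $u_k\downarrow v(0)$. If a model exists, the sets $K(\theta^k)$ decrease to the natural extension. Otherwise one of them is empty.*

*(ii) There is a polynomial $\kappa$ such that, if a model exists and $0<\delta\le1/2$, then $u_k\le v(0)+\delta$ for all $k\ge(1/\delta)^{2^{\kappa(L)}}$.*

*(iii) For each $n\ge1$ there is a positive listed instance, of size polynomial in $n$ and with $n+2$ judgements, such that $v(0)=0$ but $u_k\ge1/2$ for all $k\le2^{2^n-1}$.*

**PROOF.** (i) Clearly $\theta^{k+1}\ge\theta^k$. If $\theta'$ is $0$-supported and $\theta^k\le\theta'$, then $K(\theta')\subseteq K(\theta^k)$, and so $\theta^{k+1}\le\theta'$. By Lemma 3, every model lies in every $K(\theta^k)$. Hence $u_k\ge v(0)$.

Whenever $K(\theta^k)$ is nonempty, $\theta^k$ is $\varepsilon_k$-supported for $\varepsilon_k=\|\theta^{k+1}-\theta^k\|_\infty$. Also $\sum_k\varepsilon_k\le2r$. So if $K(\theta^k)$ is nonempty, some $i<k$ has $\varepsilon_i\le2r/k$, and $u_k\le u_i\le v(2r/k)$. Lemma 3 then gives $u_k\downarrow v(0)$.

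If no $K(\theta^k)$ is empty, the compactness in Lemma 3 shows that $\theta^*=\lim_k\theta^k$ is $0$-supported. Thus $K(\theta^*)=\bigcap_kK(\theta^k)$ is a model, and it contains all the others.

(ii) Choose a rational $\gamma$ with denominator $\lceil1/\delta\rceil$ such that $v(0)<\gamma\le v(0)+\delta$. Since $u_k\le v(1)$, we may assume $v(1)\ge\gamma$. Fix this $\gamma$ in $\mathcal M(\varepsilon)$ and let $\varepsilon$ vary in $[0,1]$. The feasible set is compact and nonempty. The minimum $\varepsilon_*$ of $\varepsilon$ on it is positive, because $v(0)<\gamma$.

We use the following consequence of [10, Theorem 1]. Suppose a compact subset of $\mathbb R^q$, $q\geq2$, is defined by $p$ equations and non-strict inequalities of degree at most four, with integer coefficients of absolute value at most $W$. If the minimum of a coordinate on this set is positive, then it is at least
$$\big(16\cdot4^q\max(W,\,2q+2p)\big)^{-q8^q}.$$
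By Theorem 4, here $p$ and $q$ are polynomial in $L$, and $W\le2^{L^{O(1)}}/\delta$. Hence $2r/\varepsilon_*<(1/\delta)^{2^{\kappa(L)}}$ for a suitable polynomial $\kappa$. For $k>2r/\varepsilon_*$, part (i) gives $u_k\le v(2r/k)<\gamma$.

(iii) Take variables $t,\pi,e_1,\dots,e_n\in[0,1]$, and put $e_0=1/2$ and $f=1-t$. Apply Lemma 8 to the pairs
$$\left(\frac{e_i}1,\ \frac{e_i+e_{i+1}}{1+e_i}\right)\ \ (0\le i<n),\qquad\left(\frac{e_n}1,\ \frac{e_n+\pi}{2-t}\right),\qquad\left(\frac t1,\ \frac{t+\pi}1\right).$$
Let $\eta=2^{-2^n}$. For $t\in[0,1]$, let $x(t)\in\Pi$ be the point with $e_i=2^{-2^i}$ and $\pi=\eta(1-t)$.

On a $0$-solution, if the first ratio of a pair is constant, then the second equals that constant. Taking the first $n+1$ pairs in order, we find that every $0$-solution consists of points $x(t)$. By the last pair, $\tau=\min t$ satisfies $\tau=\tau+\eta(1-\tau)$, so $\tau=1$. The point $x(1)$ is exact, and therefore $v(0)=0$.

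Put $t_k=1-(1-\eta)^k$. We claim that $K(\theta^k)$ contains $x(t)$ for all $t\in[t_k,1]$. This holds for $k=0$; assume it for $k$. A point of $\Pi$ lies in $K(\theta^{k+1})$ exactly when, for each pair, its three ratios lie between the largest of the three minima and the smallest of the three maxima over $K(\theta^k)$.

For each of the first $n+1$ pairs, the three ratios share one constant value along the curve $x(t)$. The new bounds enclose that value, so they exclude no point of the curve. For the last pair, the three maxima equal one, and the three minima are at most $t_k+\eta(1-t_k)=t_{k+1}$. All three ratios at $x(t)$ are at least $t$, so $x(t)$ is retained for $t\ge t_{k+1}$. This proves the claim.

Consequently $u_k\ge(1-\eta)^k\ge1-k\eta$, which is at least $1/2$ for $k\le2^{2^n-1}$. $\square$
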